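# The maximum principle in optimal control, from Lipschitz to Osgood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which moduli of continuity of the dynamics, in the state variable, support a maximum principle. For problems with nondegenerate $C^1$ boundary data, Osgood's uniqueness condition is necessary and sufficient, with no convexity assumption and no restriction on the length of the time interval. The principle has an asymptotic form: solutions of mollified adjoint equations satisfy the maximum condition in the limit, with an error that is small relative to their own size at almost every instant. The exact form, with a single adjoint arc, fails for every non-Lipschitz modulus. The proof rests on a variational principle that bounds all its multipliers from below. As an application we obtain an exact version of Zermelo's navigation law in log-Lipschitz incompressible flows with bounded vorticity and acceleration, where the velocity gradient may be unbounded.

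## 1 Three degrees of continuity

### 1.1 The limits of the classical form

We consider the system
$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U\quad\text{a.e. on }[0,T],$$
where $x$ is an arc (an absolutely continuous function) in $\mathbb R^n$ and $u$ is measurable. We write $\bar x=(x(0),x(T))$ and $\|x\|=|x(0)|+\int_0^T|\dot x|\,dt$. The problem is to minimize $\ell(\bar x)$ subject to finitely many constraints $\phi_j(\bar x)\le 0$ or $\phi_j(\bar x)=0$, where $\ell$ and the $\phi_j$ are $C^1$. A *solution* $(x_*,u_*)$ is a local minimum with respect to $\|x-x_*\|$.

We discard the inactive inequalities and set $\Phi=(\ell-\ell(\bar x_*),\phi_1,\phi_2,\dots)$, so that $\Phi(\bar x_*)=0$. A *multiplier* is a vector $\nu$ whose components corresponding to the cost and the inequalities are nonnegative. We assume throughout that the boundary data are *nondegenerate*:
$$\nabla\langle\nu,\Phi\rangle(\bar x_*)\ne0\quad\text{for every nonzero multiplier }\nu.$$
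When this fails, the maximum principle holds with $p\equiv0$, whatever the dynamics.

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is *Lipschitz* if $\omega(r)/r$ is bounded, and *Osgood* if
$$\int_0^1\frac{dr}{\omega(r)}=+\infty .$$
The *log-Lipschitz* modulus, equal to $r\log(1/r)$ near $0$, is Osgood.

**Hypotheses $(H_\omega)$.**

1. $U$ is a Borel subset of a Euclidean space, and $f$ is Lebesgue × Borel measurable.
2. There are $\rho>0$ and a finite, Lebesgue × Borel measurable function $k(t,u)$ such that
$$|f(t,x,u)-f(t,y,u)|\le k(t,u)\,\omega(|x-y|)$$
for almost every $t$, all $u\in U$, and all $x,y$ within distance $\rho$ of $x_*(t)$.
3. $k(t,u_*(t))$ is summable.

For $\omega(r)=r$ these are the hypotheses under which Clarke [2] extended the principle of Pontryagin [13]. His survey [4], which is our starting point, follows the weakening of hypotheses up to the theory of [3]; see [8] for a later stage. In that work the Lipschitz constant comes to depend on time, control and velocity, but the modulus stays linear. Sussmann's theory [14] admits non-Lipschitz fields, provided the reference flow has a generalized differential along $x_*$. This excludes, for instance, the flow $x\mapsto \operatorname{sgn}(x)|x|^{e^{-t}}$ of $\dot x=-x\log|x|$ at the origin.

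Two obstacles stand in the way of going further. Both concern only the *maximum condition*
$$\langle p(t),f(t,x_*(t),u)\rangle\le\langle p(t),\dot x_*(t)\rangle\qquad\forall u\in U.\tag{1}$$

**Theorem 1.1**

*(a) If $\omega$ is not Lipschitz, there is a problem whose unique minimizer satisfies $(H_\omega)$, and for which no nonvanishing arc $p$ satisfies (1) a.e. on any subinterval.*

*(b) If $\omega$ is not Osgood, there is a problem with a solution satisfying $(H_\omega)$, and an interval on which (1) forces $p(t)=0$.*

The examples are given at the end of Section 2.

### 1.2 A maximum principle under Osgood's condition

Our main result is that a maximum principle holds for every modulus not excluded by (b). Let $f^r$ be the convolution of $f$, in $x$, with a standard mollifier supported in the ball of radius $r$.

**Theorem 1.2**

*Let $(x_*,u_*)$ be a solution satisfying $(H_\omega)$, where $\omega$ is Osgood. Then there exist numbers $r_i\downarrow0$, arcs $x_i$ and controls $u_i$ with*
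$$\|x_i-x_*\|\to0,\qquad\int_{\{u_i\ne u_*\}}\big(1+k(t,u_i(t))\big)\,dt\to0,$$
*together with multipliers $\nu_i$ and arcs $p_i$, which satisfy the adjoint equation:*
$$-\dot p_i(t)=D_xf^{r_i}(t,x_i(t),u_i(t))^{\top}p_i(t)\quad\text{a.e.},$$
*the maximum condition: for almost every $t$,*
$$\limsup_{i\to\infty}\Big\langle\frac{p_i(t)}{|p_i(t)|},\,f(t,x_*(t),u)-\dot x_*(t)\Big\rangle\le0\qquad\forall u\in U,$$
*the transversality condition:*
$$(p_i(0),-p_i(T))-\nabla\langle\nu_i,\Phi\rangle(\bar x_i)\to0,$$
*and nontriviality at every instant:*
$$|p_i(t)|\ge1\qquad\forall t\in[0,T].$$

For almost every $t$, each cluster point of $p_i(t)/|p_i(t)|$ is a unit vector satisfying (1). In view of Theorem 1.1(b), **these conclusions hold for all solutions satisfying $(H_\omega)$ if and only if $\omega$ is Osgood.** The same threshold governs uniqueness for differential equations [11] and for the continuity equation [5].

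Mollifying the dynamics is Warga's idea [15], which he extended to certain non-Lipschitz maps in [16]. Approximate maximum principles go back to Ekeland [7]. The new point is the last conclusion. Penalization and Ekeland's principle give errors that are small relative to the *largest* value of $|p|$. In the Lipschitz case this is enough, because Gronwall's lemma makes all the values comparable. For the log-Lipschitz modulus, with $K=\int k\,dt$, mollification can move trajectories by about $r^{e^{-K}}$, while $|p|$ can drop by a factor $r^{cK}$. For large $K$ the error may then exceed $|p(t)|$ on most of the interval, and the maximum condition says nothing there. We obtain errors that are small relative to the *smallest* value of $|p|$.

### 1.3 A structural hypothesis, and exact conclusions

Following [4], we also give a hypothesis that does not mention the solution. Suppose that for each bounded set of states there are a constant $c$ and a summable function $d$ such that, on that set,
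$$|f(t,x,u)-f(t,y,u)|\le\big(c|f(t,x,u)|+d(t)\big)\,\omega(|x-y|)\qquad\forall u\in U,\ t\text{ a.e.}$$
Taking $x=x_*(t)$ bounds $|f|$ in a tube about $x_*$. A second application gives items 2 and 3 of $(H_\omega)$, with $k(t,u)=c'\big(|f(t,x_*(t),u)|+d(t)\big)$. Thus, if item 1 holds and $\omega$ is Osgood, Theorem 1.2 applies to every solution, bounded or not. The growth condition of [4, Theorem 1.3] implies the case $\omega(r)=r$, by Gronwall's lemma.

Exact conclusions follow from Theorem 1.2 whenever one can pass to the limit. Part (a) below recovers the classical ones. Part (b) shows that the summable bound is needed only on the trace-free part of the Jacobian, provided the adjoint equation is read as an equation for a direction.

**Theorem 1.3**

*Under the hypotheses of Theorem 1.2, let $f$ be $C^1$ in $x$, and put $A(t)=D_xf(t,x_*(t),u_*(t))$.*

*(a) If $\omega$ is Lipschitz, there are a multiplier $\nu$ and a nonvanishing arc $p$ satisfying (1) a.e., $-\dot p=A^\top p$, and $(p(0),-p(T))=\nabla\langle\nu,\Phi\rangle(\bar x_*)$.*

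*(b) Suppose instead that $\|D_xf-\frac1n(\operatorname{tr}D_xf)I\|\le k(t,u)$ in the tube of $(H_\omega)$, and that each component of $\Phi$ depends on only one endpoint. Then the same conclusions hold with $|p|\equiv1$ and the adjoint equation*
$$-\dot p=A^\top p-\langle p,Ap\rangle p.$$

**Proof.** Let $A_i(t)=D_xf^{r_i}(t,x_i(t),u_i(t))$. Nondegeneracy gives $|\nabla\langle\nu,\Phi\rangle|\ge c|\nu|$ near $\bar x_*$ for all multipliers $\nu$, with $c>0$.

In case (a), $A_i\to A$ in $L^1$, by dominated convergence and the estimate on $\{u_i\ne u_*\}$. Divide $p_i$ and $\nu_i$ by $|p_i(T)|\ge1$. Along a subsequence the arcs converge uniformly to a nonvanishing solution of the adjoint equation. The multipliers are then bounded, and the other conditions pass to the limit.

In case (b), $p_i/|p_i|$ solves the displayed equation with $A_i$ in place of $A$. On the unit sphere that equation involves only the trace-free part of the matrix, and the trace-free parts converge in $L^1$. So a subsequence converges uniformly. Divide the components of $\nu_i$ belonging to the initial point by $|p_i(0)|$, and the others by $|p_i(T)|$. Then pass to the limit as before. ∎

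For example, the field $x\log(|x|^2+e^{-u^2})$ is locally log-Lipschitz uniformly in $u$, and the trace-free part of its Jacobian is bounded. Its Jacobian at the origin is $-u^2I$, which need not be summable along an unbounded control.

Section 2 contains a quantitative theorem from which Theorem 1.2 follows. Section 3 uses it to obtain an exact result for dynamics whose Jacobian need not exist along the solution.

## 2 A maximum principle for approximating systems

### A variational principle

Ekeland's principle, applied to the largest of several constraint violations, gives multipliers whose *sum* is bounded below. The next result bounds *each* multiplier below. In return it requires a whole simplex of approximate solutions. Its proof combines a pseudo-gradient flow, as in Palais [12], with an argument of Knaster–Kuratowski–Mazurkiewicz type [9].

Let $X$ be a bounded closed convex subset of a Banach space $Y$, let $Z$ be a compact convex subset of a Euclidean space, and let $\Delta$ be the unit simplex in $\mathbb R^{N+1}$. Let $E_0,\dots,E_N:Y\times Z\to[0,\infty)$ be continuous. On the open set $O$ where they are all positive, we assume that the derivatives $D_zE_j(z,\zeta)$ exist and are continuous.

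**Theorem 2.1**

*Let $0<\tau<1$, and let $\sigma:\Delta\times Z\to X$ be continuous, with*
$$\sum_jE_j(\sigma(\theta,\zeta),\zeta)\le\tau^2,\qquad E_j(\sigma(\theta,\zeta),\zeta)=0\ \text{ whenever }\theta_j=0.$$
*Put $X_\tau=(1-\tau)\,\sigma(\Delta\times Z)+\tau X$. Then for any $\kappa>0$ and any continuous $\Theta:X\times Z\to Z$, there is a point $(z,\zeta)\in X_\tau\times Z$ at which one of the following holds:*

*(i) $E_j\le\kappa$ for all $j$, and $\Theta(z,\zeta)=\zeta$;*

*(ii) $E_j>0$ for all $j$, and there are numbers $\mu_0,\dots,\mu_N\ge1$ such that*
$$\sum_j\mu_jD_zE_j(z,\zeta)(z'-z)\ge-\tau\qquad\forall z'\in X.$$

**Proof.** Suppose that (ii) holds nowhere. Let $M=1+2/\kappa$, and on $O$ define
$$G(z,\zeta;v)=\max_{\mu\in[1,M]^{N+1}}\sum_j\mu_jD_zE_j\,v=\sum_j\Big(D_zE_j\,v+(M-1)(D_zE_j\,v)_+\Big).$$
This is sublinear in $v$. Let $Q$ be the closed subset of $X_\tau\times Z$ on which $\min_jE_j\ge\kappa/2$. At each point of $Q$, the minimax theorem gives $z'\in X$ with $G(z,\zeta;z'-z)<-\tau$. The inequality persists, with the same $z'$, on a neighborhood contained in $O$.

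Take a locally finite, locally Lipschitz partition of unity on $Y\times Z$, subordinate to these neighborhoods and the complement of $Q$. Let $\psi_\alpha$ be the functions belonging to the neighborhoods and $z'_\alpha$ the associated points, and set
$$V(z,\zeta)=\sum_\alpha\psi_\alpha(z,\zeta)(z'_\alpha-z),\qquad\chi=\sum_\alpha\psi_\alpha .$$
Then $V=0$ outside $O$, $0\le\chi\le1$, $\chi=1$ on $Q$, and $G(z,\zeta;V)\le-\tau\chi$ on $O$.

Solve $dz/ds=V(z,\zeta)$ for $0\le s\le\tau$, with $z(0)=\sigma(\theta,\zeta)$. By variation of constants, $z(s)$ is a convex combination of $z(0)$ and a point of $X$, in which $z(0)$ has weight at least $e^{-\tau}\ge1-\tau$. Hence the solution exists and stays in $X_\tau$. The map $h(\theta,\zeta)=z(\tau)$ is continuous.

We claim that $\min_jE_j(h(\theta,\zeta),\zeta)\le\kappa$. An orbit starting outside $O$ is stationary, and there is nothing to prove. An orbit starting in $O$ stays there, by uniqueness, and integration gives
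$$\sum_jE_j(z(\tau),\zeta)+(M-1)\int_0^\tau\sum_j\Big(\frac{dE_j}{ds}\Big)_+ds+\tau\int_0^\tau\chi\,ds\le\tau^2.$$
The first term is positive, so the orbit cannot remain in $Q$. Thus some $E_j$ is less than $\kappa/2$ at some time. The second term shows that it can then increase by at most $1/(M-1)=\kappa/2$. This proves the claim.

Write $E=(E_0,\dots,E_N)$, evaluated at $(h(\theta,\zeta),\zeta)$, and let $\Pi_\Delta$ be the projection onto $\Delta$. By Brouwer's theorem the map
$$(\theta,\zeta)\mapsto\big(\Pi_\Delta(\theta-E),\ \Theta(h(\theta,\zeta),\zeta)\big)$$
has a fixed point. At that point $\theta$ minimizes $\langle E,\cdot\rangle$ over $\Delta$. So if $\theta_j>0$, then $E_j=\min_lE_l\le\kappa$. If $\theta_j=0$, then the orbit is stationary and $E_j=0$. Hence (i) holds. ∎

### Boundary trajectories and their models

Let $\omega$ be Osgood, and let $f_0,\dots,f_m$ be vector fields on $[0,T]\times\mathbb R^n$, measurable in $t$, with
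$$|f_l(t,x)|\le k(t),\qquad|f_l(t,x)-f_l(t,y)|\le k(t)\,\omega(|x-y|),\qquad K:=\int_0^Tk\,dt<\infty.$$
A *switching* is a measurable map $\iota:[0,T]\to\{0,\dots,m\}$. A *trajectory* is an arc satisfying $\dot x=f_{\iota(t)}(t,x)$ for some switching.

Let $x_*$ satisfy $\dot x_*=f_0(t,x_*)$. Let $\Phi$ be a $C^1$ map with $\Phi(\bar x_*)=0$, and let $C$ be a product of copies of $(-\infty,0]$ and $\{0\}$. Multipliers are now the elements of the polar cone of $C$, and we assume nondegeneracy as before.

We call $x_*$ a *boundary trajectory* if, for some $\rho>0$, there are arbitrarily small vectors $\zeta_*$ such that no trajectory with $\|x-x_*\|\le\rho$ satisfies $\Phi(\bar x)+\zeta_*\in C$. A local minimum has this property: take $\zeta_*$ to be a small positive vector in the cost coordinate.

An *$\eta$-model* is a family of fields $g_0,\dots,g_m$, measurable in $t$ and $C^1$ in $x$, such that
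$$\int_0^T\max_l\sup_x|g_l(t,x)-f_l(t,x)|\,dt\le\eta$$
and $\|D_xg_l\|\le\Lambda(t)$ for some summable function $\Lambda$.

### The necessary conditions

**Theorem 2.2**

*Let $x_*$ be a boundary trajectory. There are $\eta_0>0$ and a function $\varepsilon=\varepsilon(\eta)$, tending to $0$ with $\eta$, with the following property. For every $\eta$-model with $0<\eta\le\eta_0$, there exist arcs $x$ and $p$, a switching $\iota$ and a multiplier $\nu$ such that*
$$\|x-x_*\|\le\varepsilon,\qquad\int_{\{\iota\ne0\}}k\,dt\le\varepsilon,$$
$$-\dot p=D_xg_{\iota(t)}(t,x)^\top p\ \text{ a.e.},\qquad\min_t|p(t)|\ge1,$$
$$\int_0^T\max_l\,\langle p,g_l(t,x)-g_0(t,x)\rangle\,dt\le\varepsilon,\qquad\big|(p(0),-p(T))-\nabla\langle\nu,\Phi\rangle(\bar x)\big|\le\varepsilon.$$
*Both $\eta_0$ and $\varepsilon(\cdot)$ depend only on $\omega$, $K$, $\rho$ and the boundary data, and not on $\Lambda$ or $m$. For the log-Lipschitz modulus, $\varepsilon=O(\eta^\gamma)$ with $\gamma=\frac12e^{-4K}$.*

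**Proof.**

*Step 1: the constants.* For $s>0$ define $\Omega(s)$ by $\int_s^{\Omega(s)}dr/\omega(r)=K$. Osgood's condition says that $\Omega(s)\to0$ as $s\downarrow0$. We use Bihari's inequality [1], forward and backward in time: for a bounded measurable $\varphi\ge0$,
$$\varphi(t)\le s+\int_0^tk\,\omega(\varphi)\quad\forall t\qquad\Longrightarrow\qquad s+\int_0^Tk\,\omega(\varphi)\le\Omega(s).\tag{2}$$

After modifying $\Phi$ away from $\bar x_*$, we may assume that it has a global Lipschitz constant $L\ge1$. Enlarging $L$ if necessary, we can find a continuous map $\zeta\mapsto(a(\zeta),b(\zeta))$, defined for small $\zeta$, with
$$\Phi(a(\zeta),b(\zeta))+\zeta\in C,\qquad|(a(\zeta),b(\zeta))-\bar x_*|\le L|\zeta|.\tag{3}$$
Indeed, nondegeneracy means that the equality components have independent gradients, and that some vector $w$ orthogonal to these gradients strictly decreases all the other components. The implicit function theorem gives a $C^1$ map $c(\zeta,s)$ solving the perturbed equalities, with $c(0,0)=\bar x_*$ and $\partial_sc(0,0)=w$. It suffices to take $s$ to be a large fixed multiple of $|\zeta|$.

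Now set
$$\beta=2L\,\Omega(3\eta),\qquad d=2\,\Omega(2L\beta+\eta),\qquad\tau^2=Ld+\Omega(d+2\eta),\qquad\varepsilon=\Omega\big((20+2K)\tau\big).$$
These tend to $0$ with $\eta$. We choose $\eta_0$ so that $\tau\le1/4$, $\varepsilon\le\rho$, (3) holds for $|\zeta|\le2\beta$, and $\Phi$ is unmodified within distance $3\varepsilon$ of $\bar x_*$. Note that $\eta\le2L\beta\le\tau^2$. In the log-Lipschitz case $\Omega(s)=s^{e^{-K}}$ for small $s$, which gives the stated rate.

Choose $\zeta_*$ as in the definition of a boundary trajectory, with $|\zeta_*|\le\beta$. Let $Z$ be the closed ball of radius $\beta$ about $\zeta_*$.

*Step 2: broken trajectories.* Choose $0=t_0<\dots<t_N=T$ with $\int_{t_{j-1}}^{t_j}\Lambda\,dt\le\log2$. Let $X\subset\mathbb R^n\times L^\infty\times(\mathbb R^n)^N$ consist of the triples $z=(a,\lambda,e)$ such that
$$|a-x_*(0)|\le1,\qquad\lambda_l(t)\ge0,\quad\sum_{l=0}^m\lambda_l(t)=1,\qquad\sum_{j=1}^N|e_j|\le1.$$
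Let $x_z$ be the right-continuous solution of
$$\dot x=\sum_l\lambda_l\,g_l(t,x),\qquad x(0)=a,\qquad x(t_j)=x(t_j^-)+e_j\quad(1\le j\le N).$$
The map $z\mapsto\bar x_z$ is $C^1$ on the ambient space. Define
$$E_0=\operatorname{dist}\big(\Phi(\bar x_z)+\zeta,\,C\big),\qquad E_j=|e_j|\quad(1\le j\le N).$$
Each of these is $C^1$ where it is positive.

*Step 3: the simplex.* Given $(\theta,\zeta)\in\Delta\times Z$, write $(a,b)=(a(\zeta),b(\zeta))$, and let $y$ solve $\dot y=g_0(t,y)$ with $y(0)=a$. By (2) and (3), $|b-y(T)|\le d$.

Put $s_j=(1-(N+1)\theta_j)_+$. Then $s_j=1$ when $\theta_j=0$, and at least one $s_j$ vanishes. We construct a broken trajectory $x=y+w$ of $g_0$, backward from $T$, by the rules
$$w(T)=s_0\,(b-y(T)),\qquad w(t_j^-)=s_j\,w(t_j).$$
Its jumps are $e_j=(1-s_j)w(t_j)$. Since some $s_j$ vanishes, $x(0)=a$. Hence $x=x_z$ for
$$z=\sigma(\theta,\zeta):=\big(a,(1,0,\dots,0),e\big).$$
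The map $\sigma$ is continuous. We have $E_j=0$ when $\theta_j=0$; for $j=0$ this follows from (3). In all cases $E_0\le Ld$.

Each jump is radial, so that $|w(t_j^-)|+|e_j|=|w(t_j)|$. Consequently
$$|w(t)|+\sum_{t_j>t}|e_j|\le d+2\eta+\int_t^Tk\,\omega(|w|).$$
By (2), $\sum_j|e_j|\le\Omega(d+2\eta)$, *however large $N$ is*. Thus $\sigma$ takes values in $X$ and satisfies the hypotheses of Theorem 2.1.

Every $z\in X_\tau$ satisfies
$$|a-x_*(0)|\le2\tau,\qquad\sum_j|e_j|\le2\tau,\qquad\lambda_0\ge1-\tau.\tag{4}$$
By (2) again,
$$|a-x_*(0)|+\int_0^T|\dot x_z-\dot x_*|\,dt+\sum_j|e_j|\le\Omega(4\tau+\eta+2K\tau)\le\varepsilon.\tag{5}$$

*Step 4: the first alternative is impossible.* We use the usual chattering construction. Divide $[0,T]$ into equal cells, and divide each cell $J$ into consecutive intervals of lengths $\int_J\lambda_l\,dt$. Let $\iota$ equal $l$ on the $l$th interval. As the mesh tends to $0$,
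$$\sup_t\Big|\int_0^t\big(1_{\{\iota=l\}}-\lambda_l\big)\,\psi\,ds\Big|\to0,\tag{6}$$
uniformly in $\lambda$ and uniformly for $\psi$ in a compact subset of $L^1$. (This is clear for continuous $\psi$, and follows in general by density.)

Let $\xi_z$ be the trajectory of the *original* fields with initial point $a$ and switching $\iota$. By (2), it is unique and depends continuously on $z$. The arcs with $|\xi(0)-x_*(0)|\le1$ and $|\dot\xi|\le k$ form a compact set in the uniform norm, so the corresponding functions $f_l(\cdot,\xi(\cdot))$ form a compact subset of $L^1$. We can therefore fix a mesh such that, for all $z\in X$ and all $t$,
$$\Big|\int_0^t\sum_l\big(1_{\{\iota=l\}}-\lambda_l\big)f_l(s,\xi_z)\,ds\Big|\le\eta,\qquad\int_{\{\iota\ne0\}}k\le\int_0^T(1-\lambda_0)k+\eta.$$
For $z\in X_\tau$, (2) and (4) then give
$$|\xi_z(T)-x_z(T)|\le\Omega\Big(2\eta+\sum_j|e_j|\Big),\qquad\|\xi_z-x_*\|\le\Omega(2\tau+2K\tau+2\eta)\le\rho.\tag{7}$$

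Apply Theorem 2.1 with $\kappa=\eta/N$ and $\Theta=\Pi_Z(\zeta_*+R)$, where
$$R(z,\zeta)=\Phi(\bar\xi_z)+\zeta-\Pi_C\big(\Phi(\bar x_z)+\zeta\big)$$
and $\Pi_Z$, $\Pi_C$ are the projections onto $Z$ and $C$. Suppose that (i) holds. By (7),
$$|R|\le L\,\Omega(3\eta)+E_0\le\beta.$$
So the projection onto $Z$ has no effect, and $\zeta=\zeta_*+R$. This says that
$$\Phi(\bar\xi_z)+\zeta_*=\Pi_C\big(\Phi(\bar x_z)+\zeta\big)\in C.$$
Together with (7), this contradicts the choice of $\zeta_*$.

*Step 5: the adjoint arc.* Thus (ii) holds at some $(z,\zeta)$. Let $\nu$ be $\mu_0$ times the gradient of $\operatorname{dist}(\cdot,C)$ at $\Phi(\bar x_z)+\zeta$. It is a multiplier. Write $(\pi_0,\pi_1)=\nabla\langle\nu,\Phi\rangle(\bar x_z)$, and define the arc $p$ by
$$-\dot p=\sum_l\lambda_l\,D_xg_l(t,x_z)^\top p,\qquad p(T)=-\pi_1.$$
By the variational equation, (ii) reads
$$\langle\pi_0-p(0),a'-a\rangle-\int_0^T\sum_l(\lambda'_l-\lambda_l)\langle p,g_l(t,x_z)\rangle\,dt+\sum_{j=1}^N\Big\langle\mu_j\frac{e_j}{|e_j|}-p(t_j),\,e'_j-e_j\Big\rangle\ge-\tau$$
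for all $(a',\lambda',e')\in X$.

By (4), we may move $a$, or any one $e_j$, by a vector of length $1/2$. Hence
$$|\pi_0-p(0)|\le2\tau,\qquad|p(t_j)|\ge\mu_j-2\tau\ge\tfrac12\quad(1\le j\le N).$$
By the choice of the $t_j$, $|p|\ge1/4$ throughout $[0,T]$. Next let $\lambda'(t)$ select an index maximizing $\langle p,g_l\rangle$. Since $\lambda_0\ge1/2$, we obtain
$$\int_0^T\max_l\,\langle p,g_l(t,x_z)-g_0(t,x_z)\rangle\,dt\le2\tau.$$

It remains to remove the jumps and the relaxed control. Spread each jump linearly over a short interval to the left of $t_j$. This gives an arc $x$ with $\bar x=\bar x_z$, and $\|x-x_*\|\le\varepsilon$ by (5). As these intervals shrink, $g_l(\cdot,x)$ and $D_xg_l(\cdot,x)$ converge in $L^1$ to their values along $x_z$. With $x$ fixed, replace $\lambda$ by a switching $\iota$ of very fine mesh.

By (6), the solution of $-\dot p=D_xg_\iota(t,x)^\top p$ with $p(T)=-\pi_1$ can thus be made uniformly as close as we please to the previous $p$. We may arrange that it has norm at least $1/5$, that both errors are at most $3\tau$, and that $\int_{\{\iota\ne0\}}k\le(K+1)\tau$. Multiplying $p$ and $\nu$ by $5$ completes the proof. ∎

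### Proof of Theorem 1.2

Replacing $k$ by $1+|f(t,x_*(t),u)|+(1+\omega(\rho))k$, we may suppose that $k$ also bounds $|f|$ in the tube. Extend $f$ from the tube by composing it with the projection onto the ball of radius $\rho$ about $x_*(t)$. This preserves both bounds.

Aumann's selection theorem, applied to a countable base of open sets in $\mathbb R^n$, gives controls $v_1,v_2,\dots$ such that the points $f(t,x_*(t),v_l(t))$ are dense in $f(t,x_*(t),U)$ for almost every $t$.

Fix $i$, and put $f_0=f(t,x,u_*(t))$. For $1\le l\le i$, put $f_l=f(t,x,v_l(t))$ when $k(t,v_l(t))\le i$, and $f_l=f_0$ otherwise. These fields satisfy the hypotheses of Theorem 2.2 with the function $k(t,u_*(t))+i$, whose integral we call $K_i$, and $x_*$ is a boundary trajectory. Their mollifications at scale $r$ form an $\eta$-model, with $\eta=K_i\omega(r)$.

Theorem 2.2 provides $x_i$, $p_i$, $\nu_i$ and a switching, which defines $u_i$. The integrand in its maximum condition is nonnegative, and $|p_i|\ge1$. Therefore
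$$\int_0^T\max_{0\le l\le i}\Big\langle\frac{p_i}{|p_i|},\,f_l(t,x_*)-\dot x_*\Big\rangle dt\le\varepsilon+2K_i\big(\omega(r)+\omega(\varepsilon)\big).$$
Choose $r=r_i\downarrow0$ so small that the right side is at most $2^{-i}$ and $r+\varepsilon<\rho$. The integrands then tend to $0$ a.e. This gives the maximum condition for each $v_l(t)$, and hence for all $u\in U$ by density. The other conclusions are immediate. ∎

### Proof of Theorem 1.1

(a) For $j\ge1$ choose $r_j>0$ with $\omega(r_j)\ge8^jr_j$. By concavity, $8^j\min(s,r_j)\le\omega(s)$ for all $s\ge0$. Choose $a_j>0$ with
$$a_1\le\tfrac1{10},\qquad a_{j+1}\le\tfrac1{10}a_j,\qquad a_j\le2^{-j}\sqrt{\omega(r_j)}.$$
Let $v_j$ be a sawtooth function on $[0,1]$ that oscillates between $0$ and $a_j$ with slopes $\pm4^j$. Put $u_*=\sum_jv_j$ and $y_*(t)=\int_0^tu_*$.

Across a full interval of monotonicity of $v_j$, which has length $4^{-j}a_j$, the function $u_*$ changes by at least $(1-\frac13-\frac19)a_j$. So $u_*$ is continuous and has infinite variation on every subinterval.

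Minimize $z(1)$ subject to $y(0)=z(0)=0$, $y(1)=y_*(1)$, and
$$\dot y=u,\qquad\dot z=\tfrac12u^2+2\,\omega(|y-y_*(t)|),\qquad|u|\le1.$$
With $\xi=y-y_*$, the excess of the cost over that of $u_*$ is
$$\int_0^1\big(u_*\dot\xi+\tfrac12\dot\xi^2+2\omega(|\xi|)\big)\,dt.$$
Let $\xi_j$ be $\xi$ truncated at $\pm r_j$, so that $\dot\xi=\dot\xi_j+1_{\{|\xi|\ge r_j\}}\dot\xi$ a.e. Integrating the first term by parts gives
$$\Big|\int v_j\dot\xi\Big|\le4^j\int|\xi_j|+a_j\int_{\{|\xi|\ge r_j\}}|\dot\xi|\le2^{-j}\int\Big(\omega(|\xi|)+\sqrt{\omega(|\xi|)}\,|\dot\xi|\Big).$$
Summing over $j$, we find that the excess cost is at least $\frac12\int\omega(|\xi|)$. So $u_*$ is the unique minimizer.

Its values are interior to $U$, so (1) implies $p_y+p_zu_*=0$. For a nonvanishing arc $p$, this makes $u_*=-p_y/p_z$ absolutely continuous, which is impossible.

(b) Let $T=1+\int_0^1dr/\omega(r)$. Minimize $x(T)$ subject to $x(0)=0$ and
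$$\dot x=-\operatorname{sgn}(x)\,\omega(|x|)+1_{[0,1]}(t)\,u,\qquad|u|\le1.$$
Every trajectory has $|x(1)|\le1$, and hence $x(T)=0$. So $u_*=0$ is optimal, and $(H_\omega)$ holds with $k=2$. On $[0,1]$, condition (1) reads $p(t)u\le0$ for all $|u|\le1$, which forces $p(t)=0$. ∎

## 3 A problem of navigation

Zermelo's problem [18] is to steer a vessel in least time through a current $v$:
$$\dot x=v(t,x)+u,\qquad|u|\le1,\qquad x(0)=x_0,\quad x(T_*)=x_1.$$
For smooth $v$, the optimal heading obeys
$$\dot u=-P(u)\,D_xv^\top u,\qquad P(u):=I-uu^\top.$$
The natural currents of planar ideal fluid mechanics are less regular. Yudovich's solutions [17] of the Euler equations have bounded vorticity, but in general they are only log-Lipschitz, and their gradient need not be defined along a given path.

We assume that $v$ is bounded, continuous, divergence-free, and log-Lipschitz in $x$ uniformly in $t$. We also assume that the vorticity and the acceleration,
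$$W=D_xv-D_xv^\top,\qquad\alpha=\partial_tv+\operatorname{div}(v\otimes v),$$
taken as distributions, are bounded functions. Spatially periodic Yudovich solutions satisfy these assumptions, $-\alpha$ being the pressure gradient.

**Theorem 3.1**

*Let $(x_*,u_*)$ be time-optimal, and let $0<T<T_*$. After modification on a null set, $|u_*|\equiv1$, and $u_*$ and $\dot x_*$ are log-Lipschitz on $[0,T]$. There are measurable functions*
$$(\alpha_*(t),W_*(t))\in\bigcap_{\delta>0}\overline{\operatorname{co}}\,\big\{(\alpha,W)(t,y):|y-x_*(t)|\le\delta\big\}\quad\text{a.e.}$$
*such that, for every interval $J\subset[0,T]$,*
$$\int_JP(u_*)\,d\dot x_*=\int_JP(u_*)\,(\alpha_*+W_*u_*)\,dt.\tag{8}$$

The left side of (8) is a Riemann–Stieltjes integral. It exists because both functions are Hölder continuous with exponent greater than $1/2$ (Young [10]). Where $\alpha$ and $W$ are continuous, $\alpha_*$ and $W_*$ are simply their values along $x_*$.

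Formula (8) says that the acceleration of the vessel across its heading is determined by the fluid acceleration and the vorticity. For smooth currents it is equivalent to Zermelo's equation, since then $\ddot x=\alpha+D_xv\,u+\dot u$.

**Proof.** For $t'<T_*$ close to $T_*$, follow the control $u_*$ backward from $x_1$ at time $t'$. By (2), the point reached at time $T$ is close to $x_*(T)$. By optimality, it is not attainable from $x_0$ at time $T$. So $x_*$ is a boundary trajectory on $[0,T]$, for $\Phi(a,b)=(a-x_0,\,b-x_*(T))$ and $C=\{0\}$.

Let $r=2^{-i}$. Apply Theorem 2.2 to $f_0=v+u_*$ and $f_l=v+w_l$, where the $w_l$ form a finite $r$-dense subset of the unit sphere. The model is obtained by replacing $v$ with its mollification $v^r$ in $x$. Then $\eta=O(i2^{-i})$ and $\|D_xv^r\|=O(i)$.

Call a sequence *negligible* if it is $O(e^{-ci})$ for some $c>0$. By the rate in Theorem 2.2, $\varepsilon$ is negligible. The theorem gives arcs $x_i$ and unit arcs $q_i=p_i/|p_i|$, with $\|x_i-x_*\|\le\varepsilon$ and
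$$\dot q_i=-P(q_i)\,D_xv^r(t,x_i)^\top q_i.\tag{9}$$
Since $|p_i|\ge1$, the maximum condition yields
$$\int_0^T|q_i-u_*|^2\,dt\le2\int_0^T\big(1-\langle q_i,u_*\rangle\big)\,dt\le2(\varepsilon+rT).$$

Thus $q_{i+1}-q_i$ is negligible in $L^2$ and has Lipschitz constant $O(i)$. It is therefore negligible in the uniform norm, and by summation so is $q_i-u_*$, for a suitable representative of $u_*$. It follows that $|u_*|\equiv1$ and
$$|u_*(t)-u_*(s)|=O\big(i|t-s|+e^{-ci}\big).$$
Taking $i$ of order $\log(1/|t-s|)$ shows that $u_*$ is log-Lipschitz.

Mollifying the definition of $\alpha$ gives
$$\partial_tv^r+D_xv^r\,v^r=\alpha^r-\operatorname{div}S_r,\qquad S_r=(v\otimes v)^r-v^r\otimes v^r.\tag{10}$$
We estimate the commutator as in [6]. The tensor $S_r$ is unchanged when a constant vector is subtracted from $v$. Subtracting the value of $v$ at the point under consideration, we find
$$|\operatorname{div}S_r|=O\big(\omega(r)^2/r\big)=O(i^22^{-i}).$$
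In particular $|\partial_tv^r|=O(i)$. The argument just used for $u_*$ now shows that $v$ is log-Lipschitz in $t$. Hence $\dot x_*=v(t,x_*)+u_*$ is log-Lipschitz.

Put $V_i(t)=v^r(t,x_i(t))+q_i(t)$. Then $V_i-\dot x_*$ is negligible in the uniform norm, and $\dot x_i-V_i$ is negligible in $L^1$. By (10), with all fields evaluated at $(t,x_i(t))$,
$$\dot V_i=\alpha^r+D_xv^r\,q_i+\dot q_i+R_i,\qquad R_i=D_xv^r\,(\dot x_i-V_i)-\operatorname{div}S_r.$$
So $R_i$ is negligible in $L^1$, and $\|\dot V_i\|_{L^1}=O(i)$. Applying $P(q_i)$ and using (9), we see that the symmetric part of $D_xv^r$ cancels:
$$P(q_i)\dot V_i=P(q_i)\big(\alpha^r+W^rq_i+R_i\big).\tag{11}$$

Along a subsequence, $(\alpha^r,W^r)(t,x_i(t))$ converges weak* in $L^\infty$. By Mazur's lemma its limit $(\alpha_*,W_*)$ satisfies the stated inclusion. The integral over $J$ of the right side of (11) then converges to the right side of (8).

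On the left side, replacing $P(q_i)$ by $P(u_*)$ makes a negligible error. Divide $J$ into $i^2$ equal parts, at points $s_j$. The integral $\int_JP(u_*)\dot V_i\,dt$ differs from
$$\sum_jP(u_*(s_j))\big(V_i(s_{j+1})-V_i(s_j)\big)$$
by $O(i\cdot i^{-2}\log i)$. Replacing $V_i$ by $\dot x_*$ in this sum makes another negligible error. The resulting Riemann sums converge to the left side of (8). ∎

### Remarks

**The proof.** Osgood's condition enters Theorem 2.2 in two ways. Forward in time, it makes the model accurate, so that Brouwer's theorem can correct the endpoint as in the classical proof [13]. Backward in time, it bounds the total size of the jumps in Step 3 independently of their number. This second use allows us to place a multiplier $\mu_j\ge1$ at each point of an arbitrarily fine partition, and it is the step that fails in Theorem 1.1(b).

**Other approximations.** Mollification is only a convenient choice. Theorem 2.2 holds for every model, with an error independent of the size of its derivatives. One may therefore choose approximations that preserve a symmetry or a monotonicity property of the dynamics.

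**Scope.** For Lipschitz data, the results of [3] and [4] allow arbitrary closed endpoint sets, nonconvex differential inclusions and mixed constraints. We have treated control systems with $C^1$ boundary data, and we make no claim about those more general problems under Osgood's condition.
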